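# Sharp Limits of Compositional Barrier Certificates for Positive Linear Networks with Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when infinite-horizon safety of a stochastic network can be proved by adding up certificates of disjoint subsystems, as in the dissipativity-type scheme of Anand, Lavaei and Zamani. We consider positive linear networks with bounded multiplicative noise, nonnegative inputs and optional saturation, which fail when all nodes are large at once. Under a connectivity and growth assumption, and apart from one borderline case, the fractional moments of a branching process decide whether a partition admits such a certificate. The criterion covers all Borel certificates and all supply rates.

A ring of $n$ nodes with heat-equation coupling and small noise intensity $\sigma$ tolerates a mean growth rate of order $\sigma^4+\sigma^2/n$. We show that no partition into two or more subsystems, however large, certifies a rate above order $\sigma^8$. Arcs of order $\sigma^{-4}$ nodes attain this order, and subsystems smaller by a constant factor certify no positive rate. Overlapping windows of size independent of $n$ recover the full order. Finally, we give a ring of 300 nodes that fails with probability below $10^{-97}$ and has no compositional certificate for any partition.

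## 1. Introduction

Barrier certificates bound the probability that a stochastic system ever reaches an unsafe region, without discretizing its state space [PJP07]. Searching for them becomes expensive in high dimensions. Compositional methods therefore split a network into subsystems and search for one function per subsystem.

Anand, Lavaei and Zamani [ALZ21] developed such a method for infinite-time horizons. Each subsystem has a *control sub-barrier certificate* satisfying a dissipation inequality, and a matrix inequality ensures that the sum of these functions is a supermartingale. The resulting safety bounds are then combined to treat $\omega$-regular specifications. Their case study is a ring of 300 rooms with multiplicative noise.

When this method fails, one can raise the degree of the certificates, enrich the supply rates, or group the nodes into larger subsystems. The last remedy looks especially promising on a ring, since splitting it into two halves cuts only two edges.

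In this paper, we show that these remedies together still leave a gap, and we determine its order for a ring with the same coupling and noise structure. Adding certificates amounts to giving the parts of the state on the two sides of a cut independent futures. This defines a branching process, which governs the existence of certificates (Theorem 4.2). For a ring of $n$ nodes with small bounded noise of intensity $\sigma$, Theorem 5.1 gives the following picture, with constants $c,C$ independent of $n$ and $\sigma$.

| Form of the certificate | Largest certifiable mean growth rate |
|---|---|
| Unrestricted | $\Theta(\sigma^4+\sigma^2/n)$ |
| Sum over overlapping windows of $O(\sigma^{-2})$ nodes | $\Theta(\sigma^4+\sigma^2/n)$ |
| Sum over any two or more disjoint subsystems | $O(\sigma^8)$ |
| Sum over two or more disjoint arcs of at least $C\sigma^{-4}$ nodes | $\Theta(\sigma^8)$ |
| Sum over two or more disjoint subsystems of at most $c\sigma^{-4}$ nodes | $0$ |

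These rates are small because the noise is small. For a ring with random resets, overlapping windows certify every growth rate, whereas every partition fails above a fixed rate (Theorem 6.1). All of our negative results concern networks whose linear dynamics are unstable in the mean.

**Related Literature.** Stable deterministic positive linear systems have linear, and hence separable, Lyapunov functions [Ran15]. Limitations of separable constructions for deterministic nonlinear systems appear in [IDW12, DIRR15], and structured Lyapunov functions of linear networks are related to dissipativity in [JN19]. The recent work [PL26] quantifies the conservatism caused by compressing the information that subsystems report. For stochastic systems, [XO26] proves converse theorems without a separability requirement, and [KMMS25] shows that polynomial drift functions need not exist. The present results differ in three respects. First, the certificates are arbitrary Borel functions and may be designed with full knowledge of the network. Second, a single network defeats every partition. Third, the loss has matching upper and lower bounds, with constants independent of the network size. Overlapping decompositions themselves are classical [IŠ80].

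Our ring is a directed polymer model, and we borrow several ideas from that field. The order $\sigma^4$ of the polymer free energy is due to [Lac10, AY15]; for the finite-size term, see [BD00, GK24]. The order in the first row of the table is therefore not new, although we prove it for the present model. The closest work to our criterion is [CV06], which bounds the free energy by fractional moments of a branching process obtained by splitting the polymer every $m$ time steps. Those bounds become exact as $m\to\infty$ for bounded or Gaussian noise. Compositional certificates split the system in space, and we show that their error persists as the cuts move apart. The mechanism resembles the pinning of a polymer by a defect line [AY15]. We also use size-biasing along a path [Bir04], and set functions in the spirit of the extinction bounds in [Dur84, ZG88].

## 2. Discrete-Time Positive Stochastic Networks

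### 2.1. Preliminaries

Besides standard martingale facts, we use Cramér's theorem in the following form [CP11]. For independent and identically distributed (i.i.d.) real random variables $Y_1,Y_2,\dots$,

$$\lim_{k\to\infty}\mathbb P\{Y_1+\dots+Y_k\ge0\}^{1/k}=\inf_{\theta\ge0}\mathbb E\,e^{\theta Y_1}.\tag{1}$$

### 2.2. Notations

Inequalities and minima of vectors are taken entrywise. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $|x|$ for the sum of the entries of a nonnegative vector $x$. The ring has node set $\mathbb Z_n$ and edges $\{i,i+1\}$. An *arc*, or *window*, is a set of consecutive nodes.

### 2.3. Positive Networks

**Definition 2.1.** A *positive network* with $n$ nodes is a system

$$\mathfrak S:\quad x(k+1)=\min\{A(k)x(k)+\nu(k),\,R\mathbf 1\},\tag{2}$$

where

- the matrices $A(k)$ are i.i.d. copies of a bounded random $n\times n$ matrix $A$ with nonnegative entries;
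- $R\in(1,\infty]$ is a saturation level, and $X=\{x\in\mathbb R^n_{\ge0}\mid x\le R\mathbf 1\}$ is the state set;
- the input $\nu(k)$ lies in a product set $U\subseteq\mathbb R^n_{\ge0}$ containing $0$.

Throughout, the initial and unsafe sets are

$$X_0=[0,\delta]^n\quad\text{with }0<\delta<1,\qquad X_u=\{x\in X\mid x\ge\mathbf 1\}.$$

Both are Cartesian products, as required in [ALZ21]. The choice $R=\infty$ gives a linear system, and $R<\infty$ gives a compact state set. All results hold in both cases.

## 3. Separable Control Barrier Certificates

**Definition 3.1** ([ALZ21, Definition 3.2]). A Borel function $\mathbb B:X\to\mathbb R_{\ge0}$ is a *control barrier certificate* (CBC) if $\mathbb B\le\eta$ on $X_0$ and $\mathbb B\ge\beta$ on $X_u$ for some $\eta<\beta$, and

$$\forall x\in X\ \ \exists\nu\in U:\qquad \mathbb E\,\mathbb B(\min\{Ax+\nu,R\mathbf 1\})\le\mathbb B(x).\tag{3}$$

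Under the corresponding policy, the probability of ever reaching $X_u$ from $X_0$ is at most $\eta/\beta$ [ALZ21, Theorem 3.4]. All certificates constructed below use $\nu=0$.

**Definition 3.2.** A *partition* $\pi=\{S_1,\dots,S_N\}$ divides the nodes into $N\ge2$ disjoint nonempty *blocks*. A function is *$\pi$-separable* if

$$\mathbb B(x)=\sum_{j=1}^N\mathbb B_j(x_{S_j})$$

for nonnegative Borel functions $\mathbb B_j$.

In [ALZ21], each block is a subsystem with an internal input $w_j$ and an internal output $h_j$, coupled by $w=Mh$. A *control sub-barrier certificate* (CSBC) $\mathbb B_j$ is at most $\eta_j$ on the local initial set and at least $1$ on the local unsafe set. Its expected increment is bounded by a quadratic supply rate in $(w_j,h_j)$. The compositionality conditions are $\sum_j\eta_j<N$ and a linear matrix inequality (LMI), which says that the supply rates have a nonpositive sum when $w=Mh$. Under these conditions, $\sum_j\mathbb B_j$ is a CBC [ALZ21, Theorem 4.3].

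This CBC is $\pi$-separable for every choice of templates, outputs and supply rates. The reach of the method is thus limited by the answer to the following problem.

> **Problem 3.3.** Given a positive network, decide which partitions $\pi$ admit a $\pi$-separable CBC, and compare the best partition with unrestricted certificates.

## 4. Existence of Compositional Certificates

Let $\Pi_j$ be the diagonal projection onto block $S_j$. For a word $v=(v_0,\dots,v_T)$ over $\{1,\dots,N\}$, define

$$A_v=\Pi_{v_T}A(T-1)\,\Pi_{v_{T-1}}\cdots\Pi_{v_1}A(0)\,\Pi_{v_0},\qquad Z_v=|A_v\mathbf 1|.$$

Thus $Z_v$ is the mass that visits the blocks in the order $v$. The words can be viewed as individuals of a branching process in which the state is split along $\pi$ after every step. For $\theta\in(0,1]$, set

$$F_T(\theta)=\mathbb E\sum_{v}Z_v^\theta,\qquad \rho_\pi(\theta)=\lim_{T\to\infty}F_T(\theta)^{1/T},\qquad \kappa_\pi=\inf_{0<\theta\le1}\rho_\pi(\theta).$$

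The sum of the entries of a nonnegative matrix is submultiplicative, so independence gives $F_{T+T'}\le F_TF_{T'}$. Hence the limit exists and $F_T(\theta)\ge\rho_\pi(\theta)^T$.

**Assumption 4.1.** There are a connected undirected graph $G$ on the nodes and constants $c_0>0$, $\lambda_0>1$ such that the following *good event* has probability $p_0>0$:

$$A\mathbf 1\ge\lambda_0\mathbf 1,\qquad A_{il}\ge c_0\ \text{ whenever $i=l$ or $\{i,l\}$ is an edge of $G$.}$$

Moreover, either $N=2$ or every block is connected in $G$.

**Theorem 4.2.** *Consider a positive network and a partition $\pi$.*

*(i) If $\rho_\pi(\theta)<1$ for some $\theta\in(0,1]$, there is a $\pi$-separable CBC with $\eta/\beta=\delta^\theta$. For suitable internal outputs, its summands are CSBCs satisfying the LMI of [ALZ21]. They also satisfy $\sum_j\eta_j<N$ when $\delta$ is small enough.*

*(ii) If Assumption 4.1 holds and $\kappa_\pi>1$, every $\pi$-separable function satisfying (3) obeys*

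$$\inf_{X_u}\mathbb B=\inf_X\mathbb B.\tag{4}$$

*In particular, no $\pi$-separable CBC exists, even if $X_0$ is replaced by any other nonempty set.*

All proofs are collected in the Appendix.

**Remark 4.3.** Suppose that Assumption 4.1 holds, $\kappa_\pi\ne1$ and $\delta$ is small. Then the quadratic supply rates of [ALZ21], with suitable outputs, succeed whenever any separable function does. The losses found below are caused by separability alone.

## 5. Sharp Bounds for Ring Networks

Let $n\ge3$ and $0<\alpha\le1/4$. Let $P$ be the matrix on $\mathbb Z_n$ with $P_{ii}=1-2\alpha$, $P_{i,i\pm1}=\alpha$ and all other entries zero. The *heat ring* is the positive network with

$$A(k)=a\big(P+\sigma\,\mathsf{diag}(\varsigma_1(k),\dots,\varsigma_n(k))\big),\qquad a>0.\tag{5}$$

The variables $\varsigma_i(k)$ are i.i.d. with mean $0$, variance $1$ and $|\varsigma_i(k)|\le\bar\varsigma$. We assume $0<\sigma\le1/(4\bar\varsigma)$ and write

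$$\Gamma=\sigma^4+\sigma^2/n.$$

Without input and saturation, $\mathbb E|x(k)|=a^k|x(0)|$. We therefore call $\log a$ the *mean growth rate*.

The room model in [ALZ21, Section 7] takes the form (5) when the heater input is constant, the constant forcing term is removed and the noise is bounded. There $a<1$, and $|x|$ is a separable CBC of (5) for every $a\le1$. The next theorem determines how far above $a=1$ one can go.

**Theorem 5.1.** *There are $c,C,\sigma_0>0$, depending only on $\alpha$ and $\bar\varsigma$, such that the following holds for the heat ring whenever $\sigma\le\sigma_0$ and $n\ge3$.*

*(i) If $\log a\le c\Gamma$, there is a CBC with $\eta/\beta=\sqrt\delta$ that is a sum of functions of windows of at most $C\sigma^{-2}$ nodes, and $x(k)\to0$ almost surely under $\nu=0$. If $\log a\ge C\Gamma$, then $X_u$ is reached almost surely from every nonzero state under every policy.*

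*(ii) If $\log a\ge C\sigma^8$, no partition admits a separable CBC.*

*(iii) If $\log a\le c\sigma^8$, every partition into arcs of at least $C\sigma^{-4}$ nodes admits a separable CBC with $\eta/\beta\le\sqrt\delta$.*

*(iv) If $a>1$, no partition into blocks of at most $c\sigma^{-4}$ nodes admits a separable CBC.*

For example, fix a small $\sigma$ and take $\log a=c\sigma^4$. For every $n\ge3$, the network is then safe with probability at least $1-\sqrt\delta$. Nevertheless, it has no compositional certificate, even if one splits off only a single node.

The overlapping certificate in (i) is explicit.

**Lemma 5.2.** *Let $\ell=2\lceil1500/\sigma^2\rceil$ and*

$$V(x)=\sum_{i\in\mathbb Z_n}\Big(\sum_{j\in\mathbb Z,\ |j|<\ell}(1-j^2/\ell^2)^4\,x_{i+j}\Big)^{1/2}.$$

*Then, for the matrix (5) and all $x\ge0$,*

$$\mathbb E\,V(Ax)\le\sqrt a\,\Big(1-\frac{\sigma^2}{32\min\{n,2\ell\}}\Big)V(x).$$

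Parts (ii)–(iv) rest on a two-sided estimate of $\rho_\pi$. Let $\mathrm{cut}(\pi)$ be the number of ring edges that join different blocks.

**Lemma 5.3.** *There are $c,C,\sigma_0,\epsilon_0>0$, depending only on $\alpha$ and $\bar\varsigma$, such that the following holds for the heat ring with $a=1$ and $\sigma\le\sigma_0$. For every partition and every $\epsilon\in[0,1)$,*

$$\log\rho_\pi(1-\epsilon)\ge c\epsilon^2+c\epsilon\,\frac{\mathrm{cut}(\pi)}{n}-C\epsilon\sigma^4.\tag{6}$$

*If $0<\epsilon\le\epsilon_0$ and all blocks are arcs of at least $1/\epsilon$ nodes, then*

$$\log\rho_\pi(1-\epsilon)\le C\epsilon^2-c\epsilon\sigma^4.\tag{7}$$

**Remark 5.4.** Lowering the exponent from $1$ to $1-\epsilon$ gains order $\epsilon\sigma^4$ from the noise. It also rewards paths that cross a cut, and paths that stay within distance $1/\epsilon$ of one cut edge produce the term $\epsilon^2$. This term does not decrease when the blocks grow. The best choice is $\epsilon\asymp\sigma^4$, which explains the order $\sigma^8$.

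We next show that the gap can be unbounded when the noise is strong.

## 6. Case Study

The *reset ring* has $n\ge5$ nodes and dynamics

$$x_i(k+1)=\min\big\{a\,\varsigma_i(k)\big(x_{i-1}(k)+x_i(k)+x_{i+1}(k)\big)+\nu_i(k),\,R\big\}.$$

The variables $\varsigma_i(k)$ are i.i.d. and equal $1$ with probability $p=7/15$ and $0$ with probability $q=8/15$.

Let $D(x)$ count the nodes $i$ for which $x$ is nonzero somewhere on $\{i,\dots,i+4\}$. Let $H_r(x)$ count the nodes $i$ for which $x\ge1$ throughout $\{i,\dots,i+r-1\}$.

**Theorem 6.1.** *Consider the reset ring with any $a\ge1$, $n\ge5$ and $\delta\in(0,1)$.*

*(i) For $5\le r\le n$, the function $H_r+60p^rD$ is a CBC with $\eta/\beta\le60p^r$. Moreover, $x(k)\to0$ almost surely under $\nu=0$.*

*(ii) No partition admits a separable CBC.*

For $n=300$, windows of 15 nodes bound the failure probability by $7\times10^{-4}$. The choice $r=300$ shows that it is below $10^{-97}$. Both bounds hold for every gain $a\ge1$. Two disjoint subsystems of 150 nodes give no bound below $1$.

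**Remark 6.2.** The gap carries over to $\omega$-regular specifications. Take $U=\{0\}$ and the property "$X_u$ is visited finitely often", which the reset ring satisfies almost surely. Consider the two-state Streett automaton that records whether the current state is in $X_u$. Its safety tasks are to avoid $X_u$ from $X\setminus X_u$, and the reverse. The first task has no separable CBC, by (4). The second has no CBC at all, since $x(k)\to0$. With separable certificates, the bound of [ALZ21, Theorem 6.1] for this automaton is therefore trivial.

## 7. Discussion and Conclusion

### 7.1. Discussion

Our lower bounds concern sums over disjoint subsystems and the infinite-horizon condition (3). They do not cover maximum-type compositions or finite-horizon certificates with a positive drift allowance. We have not settled the case $\kappa_\pi=1$ or the leading constants in Theorem 5.1. We also do not know whether overlapping windows much shorter than $\sigma^{-2}$ can certify a rate of order $\sigma^4$.

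### 7.2. Conclusion

We related separable barrier certificates of positive networks to a branching process. On the heat ring with small noise, the growth rate that can be certified compositionally is at most of order $\sigma^8$, and partitions into long arcs attain this order. The reset ring shows that the gap to unrestricted certificates can be unbounded. In both networks, overlapping windows of size independent of $n$ succeed where every partition fails.

## References

[ALZ21] M. Anand, A. Lavaei, and M. Zamani. Compositional synthesis of control barrier certificates for networks of stochastic systems against $\omega$-regular specifications. arXiv:2103.02226, 2021.

[AY15] K. S. Alexander and G. Yıldırım. Directed polymers in a random environment with a defect line. *Electron. J. Probab.*, 20, 2015.

[BD00] É. Brunet and B. Derrida. Probability distribution of the free energy of a directed polymer in a random medium. *Phys. Rev. E*, 61, 2000.

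[Bir04] M. Birkner. A condition for weak disorder for directed polymers in random environment. *Electron. Commun. Probab.*, 9, 2004.

[CP11] R. Cerf and P. Petit. A short proof of Cramér's theorem in $\mathbb R$. *Amer. Math. Monthly*, 118, 2011.

[CV06] F. Comets and V. Vargas. Majorizing multiplicative cascades for directed polymers in random media. *ALEA*, 2, 2006.

[DIRR15] G. Dirr, H. Ito, A. Rantzer, and B. S. Rüffer. Separable Lyapunov functions for monotone systems: constructions and limitations. *Discrete Contin. Dyn. Syst. B*, 20, 2015.

[Dur84] R. Durrett. Oriented percolation in two dimensions. *Ann. Probab.*, 12, 1984.

[GK24] Y. Gu and T. Komorowski. Some recent progress on the periodic KPZ equation. arXiv:2408.14174, 2024.

[IDW12] H. Ito, S. Dashkovskiy, and F. Wirth. Capability and limitation of max- and sum-type construction of Lyapunov functions for networks of iISS systems. *Automatica*, 48, 2012.

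[IŠ80] M. Ikeda and D. D. Šiljak. Overlapping decompositions, expansions and contractions of dynamic systems. *Large Scale Systems*, 1, 1980.

[JN19] A. Jokić and I. Nakić. On structured Lyapunov functions and dissipativity in interconnected LTI systems. arXiv:1905.05854, 2019.

[KMMS25] A. B. Kordabad, R. Majumdar, H. J. Motwani, and S. Soudjani. On certificates for almost sure reachability in stochastic systems. arXiv:2507.20194, 2025.

[Lac10] H. Lacoin. New bounds for the free energy of directed polymers in dimension 1+1 and 1+2. *Comm. Math. Phys.*, 294, 2010.

[PJP07] S. Prajna, A. Jadbabaie, and G. J. Pappas. A framework for worst-case and stochastic safety verification using barrier certificates. *IEEE Trans. Automat. Control*, 52, 2007.

[PL26] X. Peng and F. Liu. Information-induced conservatism frontier of distributed stability certificates. arXiv:2610.29757, 2026.

[Ran15] A. Rantzer. Scalable control of positive systems. *Eur. J. Control*, 24, 2015.

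[XO26] B. Xue and C.-H. L. Ong. Converse barrier certificates for set-based stochastic reach-avoid verification. arXiv:2608.30318, 2026.

[ZG88] H. Ziezold and C. Grillenberger. On the critical infection rate of the one-dimensional basic contact process: numerical results. *J. Appl. Probab.*, 25, 1988.

## 8. Appendix

For a horizon $T$, we write $Z=\sum_vZ_v=|A(T-1)\cdots A(0)\mathbf 1|$.

### Proof of Theorem 4.2(i)

For $x\ge0$, define

$$\Psi(x)=\sum_{T\ge0}\ \sum_{v=(v_0,\dots,v_T)}\mathbb E|A_vx|^\theta.$$

The series converges because $\rho_\pi(\theta)<1$. The function $\Psi$ is nondecreasing, subadditive and homogeneous of degree $\theta$. By its definition,

$$\Psi(x)=\sum_j\Psi(\Pi_jx),\qquad \Psi(\Pi_jx)=|\Pi_jx|^\theta+\mathbb E\,\Psi(A\Pi_jx).$$

Set $\mathbb B_j(x_{S_j})=\Psi(\Pi_jx)$ and $\varphi_{jl}(x_{S_l})=\mathbb E\,\Psi(\Pi_jA\Pi_lx)$. The two identities give $\mathbb B_j\ge\sum_l\varphi_{lj}$. Let $x^+$ be the successor of $x$ under $\nu=0$. Monotonicity and subadditivity give $\mathbb E\,\mathbb B_j(x^+_{S_j})\le\sum_l\varphi_{jl}(x_{S_l})$. Hence

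$$\mathbb E\,\mathbb B_j(x^+_{S_j})-\mathbb B_j(x_{S_j})\le\sum_{l\ne j}\varphi_{jl}(x_{S_l})-\sum_{l\ne j}\varphi_{lj}(x_{S_j}).\tag{8}$$

The right-hand sides sum to zero. Thus $\Psi$ is a CBC with $\eta=\delta^\theta\Psi(\mathbf 1)$ and $\beta=\Psi(\mathbf 1)$.

Let subsystem $l$ send the signal $(x_{S_l},\sqrt{\varphi_{jl}(x_{S_l})})$ to subsystem $j$, and let each internal input set be the range of the incoming signals. Then the right-hand side of (8) is a diagonal quadratic supply rate, $M$ is a permutation matrix, and the LMI holds with equality. Finally, $\mathbb B_j\ge|x_{S_j}|^\theta\ge1$ on the local unsafe set, and $\sum_j\eta_j=\delta^\theta\Psi(\mathbf 1)<N$ for small $\delta$. ∎

### Proof of Theorem 4.2(ii)

*Step 1: a monotone envelope.* For $y\in X$ and $x\in\mathbb R^n_{\ge0}$, write $y\succ x$ if every coordinate satisfies $y_i>x_i$, or $x_i=0$, or $y_i=R$. Define

$$b(x)=\inf_{y\succ x}\mathbb B(y)-\inf_X\mathbb B.$$

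This function is finite, nonnegative and nondecreasing, with $b(0)=0$. Each set $\{x\mid y\succ x\}$ is relatively open in one of the finitely many faces of the orthant. The strict sublevel sets of $b$ are unions of such sets, so $b$ is Borel. Since $\{y\mid y\succ x\}$ is a product set, $b(x)=\sum_jb(\Pi_jx)$.

Let $x\in[0,R)^n$ and $y\succ x$. Then $(Ay)_i>(Ax)_i$ whenever $(Ax)_i>0$. Hence $\min\{Ay+\nu,R\mathbf 1\}\succ Ax$ for every $\nu\in U$. Applying (3) at $y$ and taking the infimum over $y$ yields

$$b(x)\ge\mathbb E\,b(Ax),\qquad x\in[0,R)^n.\tag{9}$$

Since $A$ is bounded, we can iterate (9), with or without splitting along $\pi$ at each step. For every fixed $T$ and all sufficiently small $x\ge0$, this gives

$$b(x)\ge\mathbb E\sum_vb(A_vx),\qquad b(x)\ge\mathbb E\,b\big(A(T-1)\cdots A(0)x\big).\tag{10}$$

Put $g(t)=b(t\mathbf 1)$. Every $y\succ\mathbf 1$ lies in $X_u$, so (4) follows once we show $g(1)=0$.

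*Step 2: comparison with $g$.* Allow paths in $G$ to stay in place. We claim that for every node $i$ and block $S_j$ there is a word $v$ such that every node of $S_j$ is the endpoint of a path from $i$ with block sequence $v$.

Repeating the current letter $n$ times fills every component of the current block that has been reached. If the blocks are connected, it suffices to follow a chain of adjacent blocks, filling each in turn. If $N=2$, the components of the two blocks form a connected bipartite graph. Changing the letter and then repeating it $n$ times fills all components adjacent to those already filled. A walk in this graph can go back and forth along an edge. Thus sufficiently many changes, of the right parity, fill all of $S_j$. This proves the claim.

If this word has $T'$ steps and all $T'$ matrices are good, then $A_ve_i\ge c_0^{T'}\Pi_j\mathbf 1$. By (10), $b(x)\ge p_0^{T'}b(c_0^{T'}x_i\Pi_j\mathbf 1)$ for small $x$. Choose $i$ with $x_i\ge|x|/n$ and average over $j$. We obtain a constant $c_*\in(0,1)$ such that

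$$b(x)\ge c_*\,g(c_*|x|)\quad\text{for all sufficiently small }x\ge0.\tag{11}$$

*Step 3: a scalar inequality.* Fix $T$ with $c_*^2\kappa_\pi^T\ge4$. Define a finite measure on $(0,\infty)$, with bounded support, by

$$\mu(I)=\frac{c_*}2\Big(\sum_v\mathbb P\{c_*Z_v\in I\}+\mathbb P\{c_*Z\in I\}\Big).$$

Average the two inequalities in (10) and apply (11). For some $t_0\in(0,1)$, we get

$$g(t)\ge\int g(ut)\,\mu(du),\qquad 0<t\le t_0.\tag{12}$$

For $0<\theta\le1$, the first part of $\mu$ gives

$$\int u^\theta\,\mu(du)\ge\tfrac12c_*^2F_T(\theta)\ge2.$$

For $\theta\ge1$, we use the second part. Since $\mathbb EZ=F_T(1)\ge\kappa_\pi^T$, Jensen's inequality gives

$$\int u^\theta\,\mu(du)\ge\tfrac12c_*(c_*\kappa_\pi^T)^\theta\ge2.$$

The bound extends to $\theta=0$ by bounded convergence. Applying (1) to $\log u$ under the normalized measure $\mu$, we find

$$\lim_{k\to\infty}\big(\mu^{\otimes k}\{u_1\cdots u_k\ge1\}\big)^{1/k}\ge2.\tag{13}$$

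*Step 4: conclusion.* By monotonicity, (12) remains true with $ut$ replaced by $\min\{ut,t_0\}$. After $k$ iterations starting from $t_0$, the argument of $g$ is

$$t_0\min\{1,\ u_k,\ u_{k-1}u_k,\ \dots,\ u_1\cdots u_k\}.$$

We use the classical cyclic-shift argument. If $u_1\cdots u_k\ge1$, rotate the sequence so that it ends at an index $j$ maximizing $u_1\cdots u_j$. All suffix products of the rotated sequence are at least $1$. Therefore

$$g(t_0)\ge g(t_0)\,k^{-1}\mu^{\otimes k}\{u_1\cdots u_k\ge1\}.$$

By (13), $g(t_0)=0$. Finally, (9) and the good event give $g(t)\ge p_0\,g(\lambda_0t)$ for $t\le1$. Finitely many applications yield $g(1)=0$. ∎

### Proof of Lemma 5.2

By homogeneity, we may take $a=1$. Put $u(t)=\max\{1-t^2/\ell^2,0\}$, $\psi=u^2$ and $\phi=u^4$. Define

$$\bar\phi(j)=\phi(j)+\alpha\big(\phi(j+1)-2\phi(j)+\phi(j-1)\big),$$

$$s_i^2=\sum_{j\in\mathbb Z}\phi(j)x_{i+j},\qquad \bar s_i^2=\sum_{j\in\mathbb Z}\bar\phi(j)x_{i+j},\qquad s_i,\bar s_i\ge0.$$

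Then $V(x)=\sum_is_i$ and $V(Ax)=\sum_i(\bar s_i^2+Y_i)^{1/2}$, where $Y_i=\sigma\sum_j\phi(j)\varsigma_{i+j}x_{i+j}$.

*Gain from the noise.* We have $\mathbb EY_i=0$ and $|Y_i|\le s_i^2/4\le\bar s_i^2/2$. At most $m=\min\{n,2\ell\}$ distinct noise variables occur in $Y_i$, so the Cauchy–Schwarz inequality gives $\mathbb EY_i^2\ge\sigma^2s_i^4/m$.

Set $\chi=\sigma^2/(16m)$. For $|z|\le1/2$, we have $\sqrt{1+z}\le1+z/2-z^2/16$. Together with $s_i^4+3\bar s_i^4\ge4s_i\bar s_i^3$, this gives

$$\mathbb E(\bar s_i^2+Y_i)^{1/2}\le\bar s_i-\chi\frac{s_i^4}{\bar s_i^3}\le(1-\chi)s_i+(1+3\chi)(\bar s_i-s_i).\tag{14}$$

If $\bar s_i=0$, the two outer expressions are both zero.

*Loss from the coupling.* We have $\phi''(t)\le48u(t)^2/\ell^2$. Since $u$ is $(2/\ell)$-Lipschitz, $u(t)^2\le2\psi(j)+8/\ell^2$ for $|t-j|\le1$. Using $\alpha\le1/4$, we obtain

$$\bar\phi(j)\le\psi(j)^2+24\psi(j)\ell^{-2}+96\ell^{-4}\le\big(\psi(j)+12\ell^{-2}\big)^2.$$

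Moreover, $\bar\phi(j)=0$ for $|j|>\ell$, and $\psi(j)\ge9/16$ for $|j|\le\ell/2$. Minkowski's inequality now gives

$$\bar s_i-s_i\le\frac{12}{\ell^2}\Big(\sum_{|j|\le\ell}x_{i+j}\Big)^{1/2}\le\frac{12}{\ell^2}\cdot\frac{16}9\big(s_{i-\ell/2}+s_{i+\ell/2}\big).$$

As $\sigma\le1/4$, we have $3\chi\le1/256$. Summing (14) over $i$ yields $\mathbb E\,V(Ax)\le(1-\chi+44\ell^{-2})V(x)$. The choice of $\ell$ ensures $44\ell^{-2}\le\sigma^2/(64\ell)\le\chi/2$. ∎

### Proof of Lemma 5.3

In this proof and the next, positive constants $c,C$ depend only on $\alpha$ and $\bar\varsigma$ and may change between lines.

*Step 1: paths.* For a path $\gamma=(\gamma_0,\dots,\gamma_T)$ of the random walk with transition matrix $P$, put

$$P(\gamma)=\prod_{k<T}P_{\gamma_k\gamma_{k+1}},\qquad \xi(\gamma)=\prod_{k<T:\ \gamma_{k+1}=\gamma_k}\Big(1+\frac{\sigma\varsigma_{\gamma_k}(k)}{1-2\alpha}\Big).$$

Then $\xi(\gamma)>0$ and $\mathbb E\,\xi(\gamma)=1$. If $v(\gamma)$ denotes the block sequence of $\gamma$, then

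$$Z_v=\sum_{v(\gamma)=v}P(\gamma)\xi(\gamma),\qquad p_v:=\mathbb EZ_v=\sum_{v(\gamma)=v}P(\gamma),\qquad \mathbb EZ=n.$$

Let $L(\gamma,\gamma')$ count the times $k<T$ with $\gamma_k=\gamma'_k$. Independence gives

$$\mathbb E\,\xi(\gamma)\xi(\gamma')\le(1+4\sigma^2)^{L(\gamma,\gamma')}.\tag{15}$$

*Step 2: collisions.* The eigenvalues of $P$ are $1-4\alpha\sin^2(\pi l/n)$ for $-n/2<l\le n/2$, with $\pi$ here denoting the circle constant. They lie in $[0,e^{-16\alpha l^2/n^2}]$. Fourier inversion gives $(P^k)_{ij}\le1/n+C/\sqrt k$ for $k\ge1$. Hence

$$G_\tau:=\sum_{k<\tau}\max_{i,j}(P^k)_{ij}\le\tau/n+C\sqrt\tau.$$

Take $\tau=\lceil c_1/\Gamma\rceil$. Choosing first $c_1$ and then $\sigma_0$ small enough ensures $9\sigma^2G_\tau\le1/9$. We claim that for every path $\gamma$ and node $i$,

$$\sum_{\gamma':\,\gamma'_0=i}P(\gamma')(1+4\sigma^2)^{2L(\gamma,\gamma')}\le K_T:=(9/8)^{\lceil T/\tau\rceil}.\tag{16}$$

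This is Khas'minskii's argument. For $T\le\tau$, use $(1+4\sigma^2)^2\le1+9\sigma^2$ and expand the product over collision times. By the Markov property, the terms with $j$ times contribute at most $(9\sigma^2G_\tau)^j\le9^{-j}$. Their sum is at most $9/8$. For larger $T$, apply this bound on successive intervals of length $\tau$.

*Step 3: the lower bound.* Let $J(v)$ be the number of changes of letter in $v$. Given the past, the walk changes block with probability at most $2\alpha\le1/2$. Hence $p_v\le n2^{-J(v)}$. By (15), (16) and the Cauchy–Schwarz inequality,

$$\mathbb E[\xi(\gamma)Z_v]\le p_v^{1/2}(nK_T)^{1/2}\le nK_T^{1/2}\,2^{-J(v)/2}.$$

Apply Jensen's inequality under the probability measure $\xi(\gamma)\,d\mathbb P$. This gives

$$F_T(1-\epsilon)=\sum_\gamma P(\gamma)\,\mathbb E\big[\xi(\gamma)Z_{v(\gamma)}^{-\epsilon}\big]\ge n^{-\epsilon}K_T^{-\epsilon/2}\sum_\gamma P(\gamma)\,2^{\epsilon J(v(\gamma))/2}.$$

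Let $Q$ be obtained from $P$ by multiplying the entries on cut edges by $2^{\epsilon/2}$. The last sum is the sum of the entries of the $T$-th power of $Q$. Since $Q$ is symmetric and nonnegative, this sum is at least $\lambda_{\max}(Q)^T$. Therefore

$$\log\rho_\pi(1-\epsilon)\ge\log\lambda_{\max}(Q)-C\epsilon\Gamma.\tag{17}$$

The case $\epsilon=0$ of (6) follows. For $\epsilon>0$, put $h=2^{\epsilon/2}-1\in[\epsilon/3,1/2]$. For every vector $z$,

$$z^\top Qz-z^\top z=-\alpha\sum_i(z_{i+1}-z_i)^2+2\alpha h\sum_{\{i,i+1\}\text{ cut}}z_iz_{i+1}.\tag{18}$$

The choice $z=\mathbf 1$ gives $\lambda_{\max}(Q)\ge1+2\alpha h\,\mathrm{cut}(\pi)/n$.

Next fix one cut edge, and let $d(i)$ be the distance from $i$ to the nearer of its endpoints. Take $l=\lceil2/h\rceil\le3/h$ and $z_i=\max\{1-d(i)/l,0\}$. Then $z^\top z\le2l$, and (18) is at least $-2\alpha/l+2\alpha h\ge\alpha h$. Thus $\lambda_{\max}(Q)\ge1+\alpha h^2/6$.

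The two bounds give $\log\lambda_{\max}(Q)\ge c\epsilon^2+c\epsilon\,\mathrm{cut}(\pi)/n$. Since $\mathrm{cut}(\pi)\ge1$, half of the second term absorbs the term $C\epsilon\sigma^2/n$ in (17) when $\sigma_0$ is small. This proves (6).

*Step 4: separating the noise from the cuts.* Let $\epsilon\le1/16$. Write

$$Z_v^{1-\epsilon}=(Z_vZ^{-2\epsilon})^{1/2}(Z_v^{1-2\epsilon}Z^{2\epsilon})^{1/2}.$$

The Cauchy–Schwarz inequality, followed by Hölder's inequality, yields

$$F_T(1-\epsilon)^2\le\mathbb E[Z^{1-2\epsilon}]\cdot n^{2\epsilon}\sum_vp_v^{1-2\epsilon}.\tag{19}$$

Since $V(x)\ge|x|^{1/2}$, Lemma 5.2 gives $\mathbb EZ^{1/2}\le V(\mathbf 1)e^{-c\sigma^4T}$. By Hölder's inequality,

$$\mathbb EZ^{1-2\epsilon}\le(\mathbb EZ^{1/2})^{4\epsilon}(\mathbb EZ)^{1-4\epsilon}\le n\,V(\mathbf 1)^{4\epsilon}e^{-4c\epsilon\sigma^4T}.\tag{20}$$

It remains to show that $\sum_vp_v^{1-2\epsilon}$ has exponential growth rate at most $C\epsilon^2$.

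*Step 5: one visit to an arc.* Start the walk at an end of an arc $\{1,\dots,m\}$, and let $\zeta$ be its exit time. Let $f(t,s)$ be the probability that $\zeta=t$ and the exit is on side $s\in\{\text{near},\text{far}\}$.

Relate $r,\lambda>0$ by $e^r=1+2\alpha(\cosh\lambda-1)$. Optional stopping for the martingale $e^{-rk}\cosh(\lambda(\gamma_k-\frac{m+1}2))$ gives

$$\mathbb E\,e^{-r\zeta}=\frac{\cosh(\lambda(m-1)/2)}{\cosh(\lambda(m+1)/2)}\in\big[e^{-\lambda},\ e^{-\lambda\tanh(\lambda(m-1)/2)}\big].\tag{21}$$

For $r=1/t\le1$, we have $\alpha\lambda^2\le e^r-1\le2/t$. The lower bound in (21) then gives

$$\mathbb P\{\zeta\ge t\}\le\lambda/(1-e^{-1})\le C/\sqrt t.$$

By Hölder's inequality, the times $2^j\le t<2^{j+1}$ contribute at most $(2^{j+1})^{1/4}(C2^{-j/2})^{3/4}$ to $\sum f^{3/4}$. These contributions are summable. Hence $\sum_{t,s}f(t,s)^{3/4}\le C_1$ for some $C_1\ge1$ independent of $m$.

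Now put $C_2=4+24\log C_1$ and $\epsilon_0=\min\{1/16,1/C_2\}$, and take $\lambda=C_2\epsilon\le1$. The corresponding $r$ satisfies $r\le\lambda^2$. If $m\ge1/\epsilon$, then $\lambda(m-1)/2\ge1$, so (21) is at most $e^{-3\lambda/4}$. Hölder's inequality gives

$$\sum_{t,s}f(t,s)^{1-2\epsilon}e^{-rt}\le C_1^{8\epsilon}\big(\mathbb E\,e^{-r\zeta}\big)^{1-8\epsilon}\le C_1^{8\epsilon}e^{-3\lambda/8}\le1.\tag{22}$$

*Step 6: the upper bound.* The *record* of a path consists of its initial node and the times and directed edges of its cut crossings. The record determines the block sequence. By subadditivity of $z^{1-2\epsilon}$, it therefore suffices to sum the $(1-2\epsilon)$-th powers of the probabilities of the records.

There are $n$ records without a crossing. A record with $J\ge1$ crossings is specified by the following data:

- its initial node and first crossing, for which there are at most $2nT$ choices;
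- pairs $(t_i,s_i)$, $1\le i<J$, with $\sum_it_i\le T$, describing the completed visits to arcs.

Its probability is at most $\prod_if(t_i,s_i)$, with each factor taken for the arc being visited. Insert the factor $e^{r(T-\sum_it_i)}\ge1$ and apply (22), starting from the last visit. Summing over $J\le T$ gives

$$\sum_vp_v^{1-2\epsilon}\le n+2nT^2e^{rT},\qquad r\le C_2^2\epsilon^2.$$

Together with (19) and (20), this proves (7). ∎

### Proof of Theorem 5.1

*Part (i).* We have $\sigma^2/\min\{n,2\ell\}\ge c\Gamma$. If $\log a$ is at most a small multiple of $\Gamma$, the factor in Lemma 5.2 is therefore below $1$. The function $V$ is nondecreasing and homogeneous of degree $1/2$, so it is a CBC with $\eta/\beta=\sqrt\delta$. Also $\sum_k\mathbb E\,V(x(k))<\infty$ under $\nu=0$, which gives $x(k)\to0$ almost surely.

For the second assertion, let $y(k)$ solve the system with $a=1$, $\nu=0$, $R=\infty$ and $y(0)=x(0)\ne0$. Then $|y(k)|$ is a martingale, and $|y(k+1)|\ge\frac34|y(k)|$. With $\tau$ as in (16), inequalities (15) and (16) give $\mathbb E|y(\tau)|^2\le\frac98|y(0)|^2$. By Kolmogorov's maximal inequality, $|y|$ falls below half of its initial value within $\tau$ steps with probability at most $1/2$.

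Divide time into epochs. An epoch ends after $\tau$ steps, or earlier if $|y|$ falls below half of its value at the start of the epoch. Throughout an epoch, $|y|$ stays above $3/8$ of that value. Given the past, each epoch lasts $\tau$ steps with probability at least $1/2$. By the strong law for bounded martingale differences, at most $(2+o(1))k/\tau$ epochs start by time $k$. Hence, almost surely,

$$\liminf_{k\to\infty}k^{-1}\log|y(k)|\ge-2\log(8/3)/\tau\ge-2\Gamma/c_1.$$

If $\log a\ge3\Gamma/c_1$, then $a^k|y(k)|\to\infty$. Under any policy, $x(k)\ge a^ky(k)$ until some coordinate reaches $1$, so this happens almost surely. From such a state, a fixed number of consecutive steps with all $\varsigma_i\ge0$ leads into $X_u$. Indeed, $n$ such steps give $x\ge\alpha^n\mathbf 1$, and each further step multiplies this lower bound by $a$, up to saturation. This attempt succeeds with a fixed positive probability. The state never becomes zero, so the attempt can be repeated until it succeeds.

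*Part (ii).* A $\pi$-separable function remains separable when blocks are merged. We may thus assume $N=2$. For $a>1$, Assumption 4.1 holds with $G$ the ring, $c_0=\alpha$ and $\lambda_0=a$, because the good event occurs whenever all $\varsigma_i\ge0$.

The gain $a$ multiplies $\rho_\pi(\theta)$ by $a^\theta$. Completing the square in (6) gives constants $c',C'>0$ such that

$$\log\rho_\pi(1-\epsilon)\ge(1-\epsilon)\log a+c'\epsilon^2-C'\sigma^8.$$

Suppose $\log a\ge4C'\sigma^8$. For $\epsilon\le1/2$, the right-hand side is at least $C'\sigma^8$. For $\epsilon\ge1/2$, it is at least $c'/4-C'\sigma^8$, which is positive for small $\sigma_0$. Hence $\kappa_\pi>1$, and Theorem 4.2(ii) applies.

*Part (iii).* Take $\epsilon=c''\sigma^4$, with $c''>0$ so small that the right-hand side of (7) is at most $-c\sigma^8$. If all arcs have at least $1/\epsilon$ nodes and $\log a\le c\sigma^8/2$, then $\rho_\pi(1-\epsilon)<1$. Theorem 4.2(i) gives a separable CBC with $\eta/\beta=\delta^{1-\epsilon}\le\sqrt\delta$.

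*Part (iv).* If all blocks have at most $m$ nodes, then $\mathrm{cut}(\pi)\ge N\ge n/m$. Assign the blocks to two groups by independent fair coins. Each cut edge remains cut with probability $1/2$. Hence some merging $\pi'$ into two blocks has $\mathrm{cut}(\pi')\ge n/(2m)$. If $m$ is at most a small multiple of $\sigma^{-4}$, then (6) gives

$$\log\rho_{\pi'}(1-\epsilon)\ge(1-\epsilon)\log a+c\epsilon^2.$$

For $a>1$, the right-hand side has a positive minimum on $[0,1]$. Theorem 4.2(ii) applies to $\pi'$. ∎

### Proof of Theorem 6.1

*Part (i).* Let $x^+$ be the successor of $x$ under $\nu=0$. We first show that

$$\mathbb E\,D(x^+)\le\tfrac{59}{60}D(x).\tag{23}$$

If $D(x)=n$, this follows from $\mathbb E\,D(x^+)\le(1-q^5)n$ and $1-q^5<0.957$.

Otherwise, divide the occupied five-node windows into maximal runs of consecutive windows. A run of length $L$ is flanked by empty windows. Hence $L\ge5$, and the nonzero nodes that it meets lie in an arc of $L-4$ nodes. These nodes can produce nonzero values only at nodes with $\varsigma_i=1$ in the surrounding arc of $L-2$ nodes.

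Place this arc on $\mathbb Z$, which can only increase the number of windows meeting those nodes. A window containing $j$ nodes of the arc meets one of them with probability $1-q^j$. The run thus contributes at most $\Phi(L)$ to $\mathbb E\,D(x^+)$, where

$$\Phi(5)=7-2q-2q^2-3q^3<4.91,$$

$$\Phi(L)=8-2(q+q^2+q^3+q^4)+(L-6)(1-q^5)<5.9+0.957(L-6),\qquad L\ge6.$$

In both cases $\Phi(L)\le\frac{59}{60}L$. Summing over the runs proves (23). In particular, $x(k)$ is eventually zero almost surely.

The window starting at $i$ is counted by $H_r(x^+)$ only if its $r$ noise variables equal $1$ and $x_{i-1}+x_i+x_{i+1}>0$. Hence $\mathbb E\,H_r(x^+)\le p^rD(x)$. Together with (23), this gives

$$\mathbb E\big[H_r(x^+)+60p^rD(x^+)\big]\le60p^rD(x),$$

so (3) holds. We may take $\eta=60p^rn$ and $\beta=n+60p^rn$.

*Part (ii).* By merging blocks, assume $N=2$. Assumption 4.1 holds, since the good event with $c_0=1$ and $\lambda_0=3$ occurs when all $\varsigma_i=1$. Because $a\ge1$, every nonzero $Z_v$ is at least $1$. Thus $F_T(\theta)$ is at least the expected number of words with $A_v\ne0$.

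Let $\mathcal N_T(x)$ be the expected number of words $v=(v_0,\dots,v_T)$ with $A_vx\ne0$. Then $\mathcal N_T(x)\ge\mathcal N_T(e_i)$ whenever $x_i>0$, and

$$\mathcal N_{T+1}(e_i)=\mathbb E\,\mathcal N_T(\Pi_1Ae_i)+\mathbb E\,\mathcal N_T(\Pi_2Ae_i).$$

Number the ring so that nodes 1 and 2 lie in different blocks. We bound the two terms for $i=1,2,3$.

- From node 1, each of the nodes 1 and 2 becomes nonzero with probability $p$, and they belong to different terms.
- From node 2, the same holds. In addition, node 3 shares a block with exactly one of the nodes 1 and 2. With probability $pq$, that node is zero and node 3 is nonzero.
- From node 3, node 2 becomes nonzero with probability $p$. With probability $pq$, node 2 is zero and node 3 is nonzero.

The vector $u_T=(\mathcal N_T(e_1),\mathcal N_T(e_2),\mathcal N_T(e_3))^\top$ therefore satisfies

$$u_0=\mathbf 1,\qquad u_{T+1}\ge Ku_T,\qquad K=\begin{bmatrix}p&p&0\\p&p&pq\\0&p&pq\end{bmatrix}.$$

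For $z=(13,15,9)^\top$, we have

$$Kz=\big(\tfrac{196}{15},\ \tfrac{1148}{75},\ \tfrac{231}{25}\big)^\top\ge1.005\,z.$$

It follows that $F_T(\theta)\ge1.005^T$ for all $\theta\in(0,1]$. Hence $\kappa_\pi\ge1.005$, and Theorem 4.2(ii) gives (4) and rules out a separable CBC. ∎
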